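# Learning Exactly Pareto Efficient Solutions in Optimal Time Using Satisficing

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents that meet repeatedly and see only their own payoffs can learn to cooperate by satisficing. Crandall and Goodrich (2004) showed that such agents likely settle on an ε-pareto efficient solution in a restricted class of games, on a time scale that grows with 1/ε and depends on the payoffs. In this paper, we give a satisficing algorithm that settles, with high probability, on an exactly pareto efficient solution of every finite matrix game, by a deadline that does not depend on the payoffs. If the game has $|A|$ joint actions and the agents can play through them in order, the deadline is $(1+o(1))|A|$ rounds. This is optimal, including the leading constant, even for a central planner that sees all payoffs. Anonymous agents need only a longer first pass. We also give extensions that adapt to changing games and that protect each agent's fallback position in games without ties.

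## Introduction

Learning agents often know little about one another. An agent may see its own payoff and nothing else, and it may affect agents that have no way of affecting it. Such agents should still avoid solutions on which all of them could improve, and they should not take long to do so.

Crandall and Goodrich (2004) studied this problem for the S-Algorithm, in which each agent slowly relaxes an aspiration level. Their Theorems 1 and 2 state that, in an $n$-agent, $m$-action game, self play converges to an ε-pareto efficient solution with probability $1-\delta$ if aspirations relax on a time scale of order

$$\frac{\Delta}{\rho\,\varepsilon}\,m^n\ln\frac1\delta. \tag{1}$$

Here Δ is the range of the payoffs. The number ρ is the fraction of a critical period during which a mutually satisficing solution can be played. Games in which ρ can be zero are excluded, and (1) diverges as ρ or ε tends to zero.

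We show that none of ρ, ε and Δ is needed. The only substantial cost is that of playing every joint action once. After that, in any game with at most $N$ joint actions, the agents can agree on an exactly pareto efficient solution in

$$N\cdot 2^{-\frac13\sqrt{\log_2N}}\cdot\left(\frac{\log N}{\delta}\right)^{O(1)} \tag{2}$$

further rounds, which is $o(N)$ for fixed δ. Agents that know their indices and the numbers of actions therefore need $(1+o(1))m^n$ rounds, and we prove a matching lower bound. For anonymous agents that know $m^n$, the leading term is $O(m^n\ln(1/\delta))$ when $m$ is fixed or a prime power. Other values of $m$ cost a factor $O(\log\log m)$.

## Related Literature

The S-Algorithm is due to Stimpson and Goodrich (2003), who built on Karandikar *et al.* (1998). Later aspiration rules reach efficient play in coordination games (Chasparis, Arapostathis, & Shamma 2013) and nearly efficient average payoffs in generic two-agent games (Arieli & Babichenko 2012). Marden, Young, and Pao (2014) made welfare maximizers stochastically stable in interdependent games, and Menon and Baras (2013) obtained convergence in probability for that rule. These results are asymptotic, and each restricts the game.

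Kiremitci, Donmez, and Sayin (2025) prove a finite-time guarantee for the stronger goal of maximizing welfare. Their agents broadcast one bit per round, the maximizer must be unique, and the prescribed exploration period is at least quadratic in the number of joint actions. Babichenko (2014) showed that reaching an efficient and individually rational outcome takes time exponential in $n$, even when actions are observed. We know of no earlier result that determines the time needed to reach pareto efficiency from payoffs alone.

Several of our tools are borrowed. Brafman and Tennenholtz (2003) coordinate exploration through a shared ordering of joint actions. Play is treated as communication by Hart and Mansour (2010), and payoffs carry messages in the multiplayer bandit algorithm of Boursier and Perchet (2019). Our teams merge much like the fragments of Gallager, Humblet, and Spira (1983). We also use the standard hybrid argument, random linear maps (Carter & Wegman 1979), and separation of integers by residues modulo a prime (Fredman, Komlós, & Szemerédi 1984). The new ingredient is a ladder of aspiration levels. It keeps the negotiation shorter than one pass through the game, even though some agents may need most of a pass to hear a single bit.

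## Terms and Definitions

There are $n\ge2$ agents. Agent $i$ has a finite action set $A_i$ with $|A_i|\ge2$ and a payoff function $u_i:A\to\mathbb R$, where $A=A_1\times\dots\times A_n$. For a set $S$ of agents, let $A_S=\prod_{i\in S}A_i$, let $a_S$ be the restriction of $a\in A$ to $S$, and let $-S$ be the complement of $S$. The agents start together and randomize independently. After each round, an agent observes only its own payoff.

**Definition 1 - Pareto Efficient** A joint action $z$ is ε-pareto efficient (ε-PE) if no $y\in A$ has $u_i(y)>u_i(z)+\varepsilon$ for all $i$. It is pareto efficient (PE) if this holds with $\varepsilon=0$.

This is the weak form of efficiency, which Crandall and Goodrich also use. The strict form cannot be guaranteed in all games. If $u_1$ is constant and $u_2$ depends only on $a_1$, then agent 1 can never learn which action agent 2 prefers.

The agents are given a failure probability $\delta\in(0,1/2]$ and an integer $N\ge|A|$. Let $\ell=\lceil\log_2N\rceil$, so that $n\le\ell$. We write $\tilde O(f)$ for a quantity that is at most $C(\ell/\delta)^Cf$ for an absolute constant $C$. We consider three levels of knowledge.

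- **(K1)** Each agent knows its index and all the sizes $|A_j|$, and $N=|A|$.
- **(K2)** The agents run identical programs, and $N=|A|$.
- **(K3)** The agents run identical programs, and $N$ is only an upper bound.

Each agent has a *label* in $\{1,\dots,M\}$. Under (K1), the label is its index and $M=\ell$. Otherwise $M=\lceil2\ell^2/\delta\rceil$ and labels are drawn uniformly. When labels are distinct, we identify agents with their labels.

**Definition 2 - Tour** A tour is a possibly random sequence $X^1,\dots,X^L$ of joint actions. It is *complete* if it contains every element of $A$. It is *balanced* if $X^t$ is uniform on $A$ when $t$ is drawn uniformly and independently of the tour.

**Definition 3 - Probe** A probe is a pair $(x,x')$ of joint actions of which each agent knows its own components. Playing it takes rounds $k=0,\dots,M$. In round $k$, agents with labels at most $k$ follow $x'$ and the others follow $x$. Agent $i$ *hears* $j$ on the probe if its payoffs in rounds $j-1$ and $j$ differ.

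Every probe is assigned a *level* in $\{1,\dots,J\}$, where $J$ is fixed below. The directed graph $G_h$ has an edge $j\to i$ if $i$ has heard $j$ on a probe of level at most $h$. Thus $G_0\subseteq G_1\subseteq\dots\subseteq G_J$, and $G_0$ has no edges. We say that $j$ *reaches* $i$ if there is a directed path, possibly of length zero, from $j$ to $i$.

**Definition 4 - Teams** The graphs determine partitions $\Pi_0,\dots,\Pi_J$ of the agents into teams, each with a leader. In $\Pi_0$, each agent is alone and leads itself. To obtain $\Pi_h$ from $\Pi_{h-1}$, give each agent $d$ one turn, in increasing order. If $d$ is then a leader and hears in $G_h$ an agent outside its team, it *defers*: its whole team joins the team of the least such agent, under that team's leader. We write $\mathrm{lead}_h(i)$ for the leader of $i$ in $\Pi_h$.

**Definition 5 - Quiet** A team of $\Pi_{h-1}$ is *$h$-quiet* if its leader hears no agent outside that team in $G_h$.

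## The D-Algorithm in Arbitrary Matrix Games

We call our algorithm the D-Algorithm, for deference. A leader aspires to the best payoff it saw in a random sample, and its team repeats the actions it used in that round. If the leader is not satisfied, an outsider must be responsible. A probe then lets the leader hear an outsider, and the teams are formed again.

Once all leaders are satisfied, they must check whether some round of the tour was better for all of them. For this, each leader must tell its team which rounds it prefers. A sample of size $Q$ leaves about $N/Q$ such rounds, while the probes built from that sample carry one bit in about $Q$ rounds. For every $Q$, the message therefore costs as much as the tour, multiplied by logarithmic factors.

We avoid this cost by using samples of $J$ different sizes. In an $h$-quiet team, the leader takes its aspiration from level $h$ but speaks over the cheaper probes of level $h-1$. An agent whose team is never quiet ends up in a large team, and a large team can find its leader's favorite joint action by brief trial and error.

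The parameters are

$$J=\left\lceil\tfrac13\sqrt{\log_2N}\right\rceil,\qquad R=2^J,\qquad \Gamma=\left\lceil\ln\frac{4N^2}{\delta}\right\rceil,\qquad Q_0=\Gamma R,$$

$$Q_h=\Gamma\left\lceil\frac{N}{R^{J+1-h}}\right\rceil,\qquad B_h=\left\lceil\frac{4\ell JL}{\delta Q_h}\right\rceil\qquad(1\le h\le J).$$

They satisfy

$$R^{J+1}\le N\qquad\text{and}\qquad R^{4J+1}\le2^{10}N. \tag{3}$$

For $J=1$, the first inequality is $N\ge4$. For $J\ge2$, it follows from $\log_2N>9(J-1)^2\ge J(J+1)$. For the second, put $x=\sqrt{\log_2N}$ and note that $J(4J+1)\le 4x^2/9+3x+5\le x^2+10$. The first inequality gives $Q_0\le Q_1\le\dots\le Q_J$.

A *slot* is a pair $(p,r)$, where $p$ is one of the first $\omega=\ell B_1\lceil\log_2L\rceil+1$ primes and $0\le r<p$. To *publish* a message at level $h$ is to deliver it to every agent that the sender reaches in $G_h$. Lemma 2 shows how this is done. The algorithm is given in Table 1.

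---

**1.** Take a label. Play the tour $X^1,\dots,X^L$ of Lemma 1. Then play $Q_J$ independent uniform actions, which produce the joint actions $Y^1,\dots,Y^{Q_J}$. Record the following, for $1\le h\le J$:

- the first tour round $\tau_i$ that maximizes $u_i(X^t)$;
- the aspiration $\alpha_i^h=\max_{t\le Q_h}u_i(Y^t)$ and the first sample round $\sigma_i^h$ that attains it;
- the list $W_i^h=\{t\le L:u_i(X^t)>\alpha_i^h\}$.

**2.** Repeat the following *session* $J\ell^2+1$ times.

**(a)** Publish at level $J$ the labels heard at each level, together with $\tau_i,\sigma_i^1,\dots,\sigma_i^J$. From the current graphs, compute each $\mathrm{lead}_h(i)$ and which of the teams containing $i$ are quiet.

**(b)** For each $d\le M$ and $t\le Q_J$, play one round of the joint action $v^{d,t}$, where
$$v_i^{d,t}=\begin{cases}X_i^{\tau_d}&\text{if }\mathrm{lead}_J(i)=d,\\ Y_i^t&\text{otherwise.}\end{cases}$$
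A leader $d$ of $\Pi_J$ is *confident* if $u_d(v^{d,t})=u_d(X^{\tau_d})$ for some $t$. Publish at level $J$ whether $i$ is a confident leader.

**(c)** For $h=1,\dots,J$, publish $W_i^h$ at level $h-1$, truncated or padded to $B_h$ entries.

**(d)** Choose an action $z_i$, and an action $w_i^{p,r}$ for each slot.

- If $d=\mathrm{lead}_J(i)$ is confident, set all of these actions to $X_i^{\tau_d}$.
- Otherwise, take the largest $h$ for which the team of $i$ in $\Pi_{h-1}$ is $h$-quiet, and let $d=\mathrm{lead}_{h-1}(i)$. Set $z_i=Y_i^{\sigma_d^h}$. Set $w_i^{p,r}=X_i^t$ for the least $t\in W_d^h$ with $t\equiv r\pmod p$, or $w_i^{p,r}=z_i$ if there is none.

**(e)** Play these probes:

- $(v^{d,t},z)$ for $d\le M$ and $t\le Q_J$, at level $J$;
- $(Y^t,z)$ for $t\le Q_h$, at level $h$, for each $h=1,\dots,J$;
- $(w^{p,r},Y^t)$ for every slot and $t\le Q_0$, at level 1.

**3.** Play the last $z_i$ forever.

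*Table 1: The D-Algorithm for agent $i$.*

---

All messages have fixed lengths, so the timetable is known in advance. If an instruction is undefined, as may happen when labels collide, the agent uses its first action and keeps to the timetable. Within a session, $G_h$ and $\Pi_h$ refer to the graphs at the start of that session.

### Convergence to PE solutions

We first construct the tours and establish the properties of probes and teams. We then bound the failure probability and the running time, and finally prove the main theorem and its converse.

Let $\kappa=\prod p/(p-1)$, where $p$ ranges over the primes dividing $|A|$. There are at most $\ell$ such primes and the $j$th is at least $j+1$, so $\kappa\le\ell+1$.

**Lemma 1.** *The agents can play a balanced tour that is complete with probability at least $1-\delta/4$ and has length*

$$L=\begin{cases}|A|&\text{under (K1)},\\ |A|\,\lceil e\kappa\ln(4/\delta)\rceil&\text{under (K2)},\\ \lceil N\ln(4N/\delta)\rceil&\text{under (K3)}.\end{cases} \tag{4}$$

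*In each case $L=\tilde O(N)$. Under (K1), the tour is always complete.*

*Proof.* Under (K1), play through $A$ in lexicographic order. Under (K3), play uniformly at random. Some joint action is then missed with probability at most $Ne^{-L/N}\le\delta/4$.

Under (K2), write $|A|=\prod_pp^{k_p}$ and $|A_i|=\prod_pp^{k_{i,p}}$, so that $\sum_ik_{i,p}=k_p$. Agent $i$ identifies $A_i$ with $\prod_p\mathbb F_p^{k_{i,p}}$. For each $p$, it draws a uniformly random linear map $\mathbb F_p^{k_p}\to\mathbb F_p^{k_{i,p}}$. Let $f_i$ be the product of these maps. The agent also draws a uniform $c_i\in A_i$, and plays $f_i(g)+c_i$ as $g$ runs through $\prod_p\mathbb F_p^{k_p}$ in lexicographic order. The shifts $c_i$ make every joint action of this pass uniform.

For each $p$, the agents' maps stack into a uniform $k_p\times k_p$ matrix over $\mathbb F_p$. The pass is complete if all these matrices are invertible. This has probability

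$$\prod_{p}\prod_{k=1}^{k_p}(1-p^{-k})\ \ge\ \frac1\kappa\prod_{k\ge2}\zeta(k)^{-1}\ \ge\ \frac1{e\kappa},$$

by Euler's product and the identity $\sum_{k\ge2}(\zeta(k)-1)=1$. The tour consists of $\lceil e\kappa\ln(4/\delta)\rceil$ independent passes. □

Lemmas 2 to 4 assume that the labels are distinct.

**Lemma 2.** *If $F$ probes of level at most $h$ have been played, then all agents can publish $b$-bit messages at level $h$ in $M^3(b+1)F$ rounds.*

*Proof.* For each such probe $(x,x')$ and each $j\le M$, replay round $j-1$ of the probe, except that agent $j$ plays $x_j$ to send 0 and $x'_j$ to send 1. The joint action is that of round $j-1$ or round $j$. An agent that heard $j$ on this probe can therefore read the bit from its payoff. In $MF$ rounds, every agent thus sends one bit along all of its outgoing edges.

In a *relay*, every agent sends, for each label $k$, a flag saying whether it holds the message of $k$. The flag is followed by that message or by $b$ zeros. After $M\ge n$ relays, each agent holds exactly the messages of the agents that reach it. □

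**Lemma 3.** *The teams have the following properties.*

1. *Each leader of $\Pi_h$ reaches every member of its team in $G_h$.*
2. *No leader of $\Pi_h$ hears in $G_h$ an agent outside its team.*
3. *A team of $\Pi_{h-1}$ that is not $h$-quiet is strictly contained in a team of $\Pi_h$.*
4. *Each agent can carry out the computation in step 2(a).*

*Proof.* Suppose that $d$ defers on hearing $j$. Inductively, the leader of $j$ reaches $j$, and $d$ reaches its own team. The edge $j\to d$ joins these paths, so property 1 holds after every turn.

A leader of $\Pi_h$ was a leader at its own turn and did not defer. Everyone it hears was then in its team, and the team has since only grown. This gives property 2.

A team that belongs to both $\Pi_{h-1}$ and $\Pi_h$ took part in no merger and kept its leader. By property 2 it is $h$-quiet, which gives property 3.

For property 4, let $S$ be the set of agents that reach $i$ in $G_J$. Agent $i$ receives all edges into members of $S$, at all levels, and these edges begin in $S$. By the first paragraph, the leader of a member of $S$ always lies in $S$. The turn of an agent outside $S$ therefore changes the leader of no member of $S$. The turn of an agent in $S$ depends only on its incoming edges and on the current leaders of members of $S$. Hence $i$ can simulate Definition 4 on $S$ and test Definition 5 for its own teams. □

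The next lemma is the only fact about the last session that we will need.

**Lemma 4.** *In the last session, suppose that agent $d$ hears nobody outside a set $T$ in $G_h$. If that session contains a probe $(x,x')$ of level at most $h$ with $x_T=x'_T$, then $u_d(x)=u_d(x')$.*

*Proof.* Fix the labels, the tour and the sample. By Lemma 2, the probes of a session are then determined by the graphs at its start. If a session adds no edge to any graph, the next session plays the same probes and again adds none. The $J$ graphs have at most $J\ell^2$ edges in total, so session $J\ell^2+1$ adds no edge.

Suppose that $u_d(x)\ne u_d(x')$. Then the payoff of $d$ changes between some rounds $j-1$ and $j$ of the probe. Hence $x_j\ne x'_j$, so $j\notin T$. The edge $j\to d$ would be new in $G_h$, a contradiction. □

**Lemma 5.** *With probability at least $1-\delta$, all of the following hold.*

1. *The labels are distinct and the tour is complete.*
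2. *For every set $S$ of agents with $\Gamma|A_S|\le Q_J$, each element of $A_S$ equals $Y_S^t$ for some $t\le\Gamma|A_S|$.*
3. *$|W_i^h|\le B_h$ for all $i$ and $h$.*

*Proof.* Labels collide with probability at most $\binom n2/M\le\delta/4$ when they are drawn at random. The tour is incomplete with probability at most $\delta/4$.

Statement 2 concerns at most $2^nN\le N^2$ pairs $(S,a_S)$. Each is missed with probability at most $e^{-\Gamma}\le\delta/(4N^2)$.

For statement 3, recall that the tour is balanced and independent of the sample. Among $Q_h+1$ independent, identically distributed payoffs, a given one is the strict maximum with probability at most $1/(Q_h+1)$. Hence $\mathbb E|W_i^h|\le L/Q_h$. By Markov's inequality, $|W_i^h|>B_h$ with probability at most $\delta/(4\ell J)$. Summing over $i$ and $h$ contributes at most $\delta/4$. □

**Lemma 6.** *Steps 1 and 2 take $L+\tilde O(N/R)$ rounds.*

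*Proof.* By (3), we have $Q_h=\tilde O(N/R^{J+1-h})$ and $B_h=\tilde O(R^{J+1-h})$ for $h\ge1$. In particular, $\omega=\tilde O(R^J)$. The $\omega$th prime is $O(\omega^2)$, so there are $\tilde O(R^{3J})$ slots. The third family in step 2(e) therefore has $\tilde O(R^{3J+1})$ probes, which is $\tilde O(Q_1)$ by (3).

There are $\tilde O(1)$ sessions, so the whole run contains $\tilde O(Q_h)$ probes of level at most $h$. By Lemma 2, publishing $b$ bits at level $h\ge1$ takes $\tilde O(bQ_h)$ rounds. Publishing at level 0 takes none.

The messages in steps 2(a) and 2(b) have $\tilde O(1)$ bits. These steps, step 2(e) and the sample thus take $\tilde O(Q_J)=\tilde O(N/R)$ rounds. In step 2(c), each $h\ge2$ takes

$$\tilde O(B_hQ_{h-1})=\tilde O\!\left(R^{J+1-h}\cdot\frac N{R^{J+2-h}}\right)=\tilde O(N/R)$$

rounds. Step 2(d) involves no play. □

**Theorem 1.** *In every finite matrix game, the D-Algorithm (in self play) settles on a single joint action within*

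$$L+\tilde O\!\left(N\,2^{-\frac13\sqrt{\log_2N}}\right)$$

*rounds, where $L$ is given by (4). With probability at least $1-\delta$, this joint action is PE.*

*Proof.* The time bound is Lemma 6. Assume the three statements of Lemma 5, and consider the last session. There are two cases.

*Case 1: some leader $d$ of $\Pi_J$ is confident.* Let $T$ be its team, and choose $t$ with $u_d(v^{d,t})=u_d(X^{\tau_d})$. Both $v^{d,t}$ and $z$ agree with $X^{\tau_d}$ on $T$. By Lemma 3(2), we may apply Lemma 4 to the probe $(v^{d,t},z)$. This gives $u_d(z)=u_d(X^{\tau_d})$. Since the tour is complete, $d$ receives its highest payoff in the game, so $z$ is PE.

*Case 2: no leader of $\Pi_J$ is confident.* We first show that all teams are small. Suppose that a team $T\in\Pi_J$ with leader $d$ had $|A_T|\ge R$. Then $\Gamma|A_{-T}|\le\Gamma N/R\le Q_J$. By Lemma 5(2), some $Y^t$ agrees with $X^{\tau_d}$ outside $T$. For this $t$ we have $v^{d,t}=X^{\tau_d}$, so $d$ would be confident. Each partition refines $\Pi_J$, and therefore

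$$|A_T|<R\quad\text{for every team }T\text{ of every }\Pi_h. \tag{5}$$

Since $2^{|T|}\le|A_T|$, every team has fewer than $J$ members. If an agent's team in $\Pi_{h-1}$ failed to be $h$-quiet for all $h=1,\dots,J$, then Lemma 3(3) would give it a final team with at least $J+1$ members. So every agent finds a quiet team in step 2(d).

Suppose that $i$ selects the level $h$ and the team $T\in\Pi_{h-1}$. All members of $T$ have the same teams as $i$ in $\Pi_{h-1},\dots,\Pi_J$, so they make the same selection. The selected teams therefore partition the agents. Call them *active*. Each has its own level $h$ and leader $d$. By Lemmas 3(1) and 5(3), its members have received $\sigma_d^h$ and the entire list $W_d^h$.

An active team is $h$-quiet, and $z$ agrees with $Y^{\sigma_d^h}$ on it. Lemma 4, applied to the level-$h$ probe $(Y^{\sigma_d^h},z)$, shows that its leader is satisfied:

$$u_d(z)=\alpha_d^h. \tag{6}$$

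Now suppose that some $y$ has $u_i(y)>u_i(z)$ for all $i$. Choose $t^*$ with $X^{t^*}=y$. By (6), $t^*$ lies in the list $W_d^h$ of every active team. Together these lists have at most $\ell B_1$ entries. For each entry $t\ne t^*$, at most $\log_2L$ primes divide $t-t^*$. Hence one of the first $\omega$ primes, say $p$, divides none of these differences. Let $r=t^*\bmod p$. In every active list, $t^*$ is the only entry congruent to $r$ modulo $p$. It follows that

$$w^{p,r}=y.$$

Take any active team $T$, with level $h$ and leader $d$. By (5) and Lemma 5(2), there is a $t\le Q_0$ with $Y_T^t=y_T$. The pair $(y,Y^t)=(w^{p,r},Y^t)$ is a probe of level $1\le h$. Lemma 4, the inequality $Q_0\le Q_h$, and (6) now give

$$u_d(y)=u_d(Y^t)\le\alpha_d^h=u_d(z).$$

This contradicts the choice of $y$. Hence $z$ is PE. □

The converse is the familiar needle-in-a-haystack argument.

**Theorem 2.** *Fix the action sets and $0\le\varepsilon<1$. Consider any algorithm, even one run by a planner that controls all agents and observes all realized payoffs. If its joint action in round $t$ is ε-PE with probability at least $q$ in every game with payoffs in $\{0,1\}$, then $t\ge q|A|$.*

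*Consequently, under (K1), the optimal time to settle on a PE solution of every game with probability $1-o(1)$ is $(1+o(1))|A|$ as $|A|\to\infty$.*

*Proof.* For $y\in A$, consider the game in which every agent receives 1 at $y$ and 0 elsewhere. Its only ε-PE joint action is $y$. Fix the algorithm's random choices, and let $a^1,\dots,a^t$ be its play when all payoffs received are zero. If $y$ is not among these joint actions, then the algorithm plays the same sequence in the game for $y$, and it fails in round $t$. For uniform $y$, it thus succeeds with probability at most $t/|A|$.

For the matching upper bound, take $\delta=1/\ell$ in Theorem 1. Every fixed power of $\log N$ is $o\big(2^{\sqrt{\log_2N}/3}\big)$. □

### Discussion on the D-Algorithm

The D-Algorithm only compares an agent's payoffs with one another. It needs no payoff range or minimum gap, and it assumes neither genericity nor interdependence. In an $m$-action game, $\kappa=m/\varphi(m)$, where $\varphi$ is Euler's function. This is at most 2 for prime powers and is $O(\log\log m)$ as $m\to\infty$ (Hardy & Wright 1979, Theorem 328). Under (K2), the leading term is therefore (1) with $\Delta/(\rho\varepsilon)$ replaced by $O(\kappa)$.

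These gains have costs. An agent stores its history, whereas an S-Algorithm agent needs only its aspiration and its last round. The term (2) is small relative to $N$ only in very large games. It is also polynomial in $1/\delta$, whereas (1) is logarithmic. Under (K1), a simpler variant removes δ altogether at the price of logarithmic factors.

**Theorem 3.** *Under (K1), a deterministic algorithm settles on a PE solution of every finite matrix game within $|A|(\log|A|)^{O(1)}$ rounds.*

*Proof.* Play the lexicographic tour, and use a single level with $\ell^2+1$ sessions. In each session, agent $i$ publishes $\tau_i$ and the labels it has heard. It sets $z_i=X_i^{\tau_d}$ for $d=\mathrm{lead}_1(i)$, and plays the probes $(X^t,z)$ for all $t\le|A|$. The proofs of Lemmas 2 to 4 apply unchanged, and Lemma 2 gives the time bound. In the last session, apply Lemma 4 to $(X^{\tau_d},z)$ for any leader $d$. It shows that $d$ receives its highest payoff at $z$. □

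## Satisficing with Restarts

Crandall and Goodrich (2004) add trembles to their algorithm so that it can follow a changing game. Their Theorem 3 states that suitable parameters make ε-PE play arbitrarily frequent. Scheduled restarts serve the same purpose here, and they remove the need to know $N$ or to choose δ.

Play is divided into epochs $k=1,2,\dots$. Let $N_k=4+\lfloor\log_2k\rfloor$ and $\delta_k=1/N_k$. In epoch $k$, the agents run steps 1 and 2 afresh under (K3), with these parameters. This takes a number $s_k$ of rounds that depends only on $k$. They then play $z$ for $N_ks_k$ rounds. An agent needs to know only its own action set.

### Guaranteed Pareto Efficiency for Changing Games

**Theorem 4.** *Fix a sequence of games on the same action sets, one for each round. Suppose that the game changes $O(t^\gamma)$ times in the first $t$ rounds, for some $\gamma<1$. With probability one, the fraction of rounds in which the restarted algorithm plays a PE solution of the current game tends to one.*

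*Proof.* Epoch $k$ has length $e_k=(N_k+1)s_k$, which is bounded by a polynomial in $N_k$ and hence in $\log k$. Let $t_K=e_1+\dots+e_K\ge K$. Since $e_{K+1}=o(t_K)$, it is enough to count inefficient rounds up to the times $t_K$.

Steps 1 and 2 occupy a fraction $1/(N_k+1)$ of epoch $k$, so they account for $o(t_K)$ rounds. Call epoch $k$ *clean* if $N_k\ge|A|$ and the game does not change during it. The other epochs account for $O\big((1+t_K^\gamma)\max_{k\le K}e_k\big)=o(t_K)$ rounds.

Let $Z_k$ be the indicator that epoch $k$ is clean and its $z$ is not PE. These variables are independent, and $\mathbb EZ_k\le\delta_k$ by Theorem 1. Since $\sum_ke_k^2/t_k^2<\infty$, Kolmogorov's strong law gives $\sum_{k\le K}e_k(Z_k-\mathbb EZ_k)=o(t_K)$ almost surely. Finally, $\sum_{k\le K}e_k\delta_k=o(t_K)$ because $\delta_k\to0$. □

### Fairness

Efficiency alone does not protect an agent that defers. In the prisoners' dilemma, the D-Algorithm can settle on a leader's favorite solution, in which only the other agent cooperates. We can prevent this in *tie-free* games, where every $u_i$ is injective, by a sequence of unanimous improvements. This is the single negotiating text procedure described by Raiffa (1982).

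**Theorem 5.** *Under (K1) or (K2), the D-Algorithm can be modified so that the following holds with probability at least $1-\delta$. In a tie-free game, it settles within $2L+2$ rounds on a PE solution that gives each agent $i$ at least its fallback position $\max_{a_i}\min_{a_{-i}}u_i(a_i,a_{-i})$. In every other game, the conclusion of Theorem 1 holds with one extra round.*

*Proof.* Suppose that the tour is complete. Agent $i$ then knows whether $u_i$ is injective, since this holds exactly when it saw $|A|$ distinct payoffs. It also knows an action that attains its fallback position.

In a *vote*, agent $i$ plays $X_i^1$ for yes and another action for no. If $u_i$ is injective, then $i$ receives $u_i(X^1)$ exactly when all agents vote yes. After the tour, each agent votes on whether its payoff function is injective. All agents learn the result, because any agent unable to read it has itself voted no. If the vote fails, they continue with Table 1.

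Otherwise they play their fallback actions for one round, and they call the resulting joint action $z$. For $t=1,\dots,L$, agent $i$ votes yes if $u_i(X^t)>u_i(z)$, and a unanimous vote replaces $z$ by $X^t$. No payoff at $z$ ever falls, so each agent keeps its fallback position. If some $X^t$ were better than the final $z$ for all agents, it would have won its vote. The final payoffs would then be at least those of $X^t$, a contradiction. □

In the prisoners' dilemma, this procedure begins at mutual defection and ends at mutual cooperation.

## Discussion

Agents that see only their own payoffs can reach exact pareto efficiency in every finite game. If they can enumerate the joint actions, they do so asymptotically as fast as a planner that observes every agent's payoff. For anonymous agents, our upper and lower bounds for fixed δ differ by a factor $O(\kappa)$ under (K2) and $O(\log N)$ under (K3). We do not know whether these factors are necessary.

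All of our results concern self play with noiseless payoffs. They give no protection against an agent that follows a different algorithm. Shah and Marden (2026) show that such protection is impossible in general for payoff-based rules that maximize welfare.

## References

Arieli, I., and Babichenko, Y. 2012. Average testing and Pareto efficiency. *Journal of Economic Theory* 147:2376–2398.

Babichenko, Y. 2014. How long to Pareto efficiency? *International Journal of Game Theory* 43.

Boursier, E., and Perchet, V. 2019. SIC-MMAB: Synchronisation involves communication in multiplayer multi-armed bandits. In *Advances in Neural Information Processing Systems*.

Brafman, R. I., and Tennenholtz, M. 2003. Learning to coordinate efficiently: A model-based approach. *Journal of Artificial Intelligence Research* 19:11–23.

Carter, J. L., and Wegman, M. N. 1979. Universal classes of hash functions. *Journal of Computer and System Sciences* 18:143–154.

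Chasparis, G. C.; Arapostathis, A.; and Shamma, J. S. 2013. Aspiration learning in coordination games. *SIAM Journal on Control and Optimization* 51.

Crandall, J. W., and Goodrich, M. A. 2004. Learning ε-Pareto efficient solutions with minimal knowledge requirements using satisficing. In *AAAI Fall Symposium on Artificial Multiagent Learning*.

Fredman, M. L.; Komlós, J.; and Szemerédi, E. 1984. Storing a sparse table with O(1) worst case access time. *Journal of the ACM* 31:538–544.

Gallager, R. G.; Humblet, P. A.; and Spira, P. M. 1983. A distributed algorithm for minimum-weight spanning trees. *ACM Transactions on Programming Languages and Systems* 5:66–77.

Hardy, G. H., and Wright, E. M. 1979. *An Introduction to the Theory of Numbers*, 5th edition. Oxford University Press.

Hart, S., and Mansour, Y. 2010. How long to equilibrium? The communication complexity of uncoupled equilibrium procedures. *Games and Economic Behavior* 69:107–126.

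Karandikar, R.; Mookherjee, D.; Ray, D.; and Vega-Redondo, F. 1998. Evolving aspirations and cooperation. *Journal of Economic Theory* 80:292–331.

Kiremitci, S. T.; Donmez, A. S.; and Sayin, M. O. 2025. Achieving Pareto optimality in games via single-bit feedback. arXiv:2509.25921.

Marden, J. R.; Young, H. P.; and Pao, L. Y. 2014. Achieving Pareto optimality through distributed learning. *SIAM Journal on Control and Optimization* 52:2753–2770.

Menon, A., and Baras, J. S. 2013. Convergence guarantees for a decentralized algorithm achieving Pareto optimality. In *American Control Conference*.

Raiffa, H. 1982. *The Art and Science of Negotiation*. Harvard University Press.

Shah, V., and Marden, J. R. 2026. On the fragility of efficiency: Uncoupled learning with a deviant. arXiv:2610.06548.

Stimpson, J. R., and Goodrich, M. A. 2003. Learning to cooperate in a social dilemma: A satisficing approach to bargaining. In *International Conference on Machine Learning*.
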